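# AN EXTREMAL PROOF OF STRUCTURED RECOVERY UNDER INCOHERENCE

Claude

*Autonomous unpublished manuscript*

Chen and Sanghavi showed that minimizing a decomposable norm recovers a signal from a general union of subspaces whenever the measurements obey a restricted isometry condition. Their proof, like its predecessors for sparse vectors and low-rank matrices, cuts the error into a sequence of structured blocks and adds up their contributions.

We give a proof without this sequence. We look at one matrix where a suitable operator norm is attained, split it once, and cancel a common term. The hypotheses, the isometry threshold and the constant in the recovery inequality are all retained. We also address a missing noise term in the original error bound. The bound as printed can fail, but a second use of our lemma shows that it is valid for the sparse, column-sparse and low-rank models.

*Keywords and phrases:* restricted isometry, decomposable norm, union of subspaces.

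## 1. Introduction.

A structured signal can be estimated from few linear measurements if the measurements nearly preserve the lengths of structured signals. Standard instances are (i) *sparse vectors*, recovered by $\ell_1$ minimization [2], and (ii) *low-rank matrices*, recovered by nuclear norm minimization [3]. Using the decomposable norms of [4], Chen and Sanghavi [1, Theorem 1] gave one theorem covering these and other structures.

The difficulty is that the estimation error is not itself structured. The classical short solution, due to Candès, Romberg and Tao [2, Section 2.1], is to peel off successive blocks, bound each by its predecessor, and sum. The axioms of [1] do not state that the peeling terminates, so the proof there also establishes geometric decay of the remainders and passes to the limit. Our results are as follows.

- *Recovery via an extremal argument:* Lemma 1 replaces the block sequence, the summation and the convergence argument by two one-line estimates. Theorem 1, the recovery theorem, then follows from the triangle inequality.
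- *Error constant for the noisy case:* The bound printed in [1] has the form $\sigma/\kappa$, where $\sigma$ bounds the noise $w$. Its derivation sets $w=0$, and for general $w$ yields $(\sigma+\|w\|_F)/\kappa$. This is the form in Theorem 1. Proposition 1 shows that the printed bound is false in general. Theorem 2 proves it under a condition met by the three basic models of [1], and also enlarges the admissible range of isometry constants.

Several ingredients have precedents. *(a)* The cone inequality, and the grouping of the first block with the main part of the error, are taken from [2, 3, 1]. *(b)* The estimate in Lemma 1 is what block summation gives in those papers, and a close relative for sparse vectors is [7, Proposition 3.5]. Our contribution is its proof. Bounding an optimal constant in terms of itself is familiar from net arguments, such as [8, Lemma 5.1]. *(c)* In connection with Theorem 2, projecting onto the measurements of the leading blocks appears in [9, Lemma 4.1], and square roots of gaps between sparse eigenvalues appear in [10, Proposition 3.1].

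A different route gives sharper thresholds for particular models. Cai and Zhang [5] combine an inductive decomposition of a polytope with a quadratic identity. Traonmilin and Gribonval [6] extend this to general cones, where an atomic norm of part of the error must still be bounded for each model. Our proofs invoke no result from any of these papers.

## 2. Problem Setup and Basic Definitions.

We work in the setting of [1]. The data are $b=\mathcal A S^*+w$, where $\mathcal A$ is a linear map from $\mathbb R^{n_1\times n_2}$ to a Euclidean space and $\|w\|_F\le\sigma$. Frobenius and Euclidean norms are both written $\|\cdot\|_F$.

2.1. *Structures and Projections.* The signal $S^*$ belongs to a union of subspaces $\mathcal V$. With $\oplus$ the Minkowski sum, let $\mathcal V^{(3)}=\mathcal V\oplus\mathcal V\oplus\mathcal V$. We write $PX$ for the projection of $X$ onto $\mathcal V^{(3)}$, that is, a selected nearest point in Frobenius norm, and put $QX=X-PX$. The maps $P$ and $Q$ need not be linear.

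2.2. *Subspace Pairs.* We are given a collection $\mathcal{CV}$ of pairs $(V_A,V_B)$ of mutually orthogonal subspaces, whose first members range over all subspaces contained in $\mathcal V$. The union of the spaces $V_B^\perp$ is denoted by $\overline{\mathcal V}$.

2.3. *The Isometry Constant.* Throughout, $\delta$ is the least number such that

$$(1-\delta)\|X\|_F\le\|\mathcal AX\|_F\le(1+\delta)\|X\|_F\qquad\text{for all }X\in\mathcal V^{(3)}\oplus\overline{\mathcal V}.\tag{2.1}$$

Since $0\in\overline{\mathcal V}$, this applies in particular on $\mathcal V^{(3)}$.

## 3. Recovery via an Extremal Argument.

For a norm $\|\cdot\|_N$, consider the program

$$\text{(CVX)}\qquad\text{minimize }\|S\|_N\quad\text{subject to}\quad\|\mathcal AS-b\|_F\le\sigma .$$

3.1. *Key Assumptions.*

**Assumption 1.** *There are constants $C,D>0$ for which the following hold.*

*(1.a) (**Norm Comparison**) $\|X\|_N\le D\|X\|_F$ for all $X\in\overline{\mathcal V}$.*

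*(1.b) (**Additivity**) $\|X+Y\|_N=\|X\|_N+\|Y\|_N$ whenever $X\in V_A$, $Y\in V_B$ and $(V_A,V_B)\in\mathcal{CV}$. Also, $\|X\|_N=\|PX\|_N+\|QX\|_N$ for all $X$.*

*(1.c) (**Decay**) $C\|PQX\|_F\le\|PX\|_N$ for all $X$, and $PX\neq0$ if $X\ne0$.*

*(1.d) (**Invariance**) $P$ maps $V_B$ into itself for each $(V_A,V_B)\in\mathcal{CV}$.*

Each item follows from the item with the same label in [1, Assumption 1].

1. Items (1.a) and (1.d) are unchanged, except that we omit two global norm-equivalence constants.
2. In [1], additivity is required for every pair formed from three pairs of $\mathcal{CV}$ by joining the spaces $V_A$ and intersecting the spaces $V_B$. (The join is read as a linear span, as the examples there require.) Moreover, $(PX,QX)$ must lie in one such pair. Three equal pairs give the first half of (1.b), and the latter requirement gives the second.
3. In [1], $\|PX\|_N\ge G\|X\|_N$ for a constant $G>0$. We keep only its consequence that $PX\ne0$ for $X\neq 0$.

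3.2. *Main Results.* Put

$$\kappa=\frac{1-\delta}{2D}-\frac{1+\delta}{2C},$$

which is positive exactly when $\delta<\frac{C-D}{C+D}$.

**Theorem 1.** *Suppose that Assumption 1 holds, $S^*\in\mathcal V$ and $\delta<\frac{C-D}{C+D}$. Then*

$$\kappa\|H\|_N\le\|\mathcal AH\|_F\qquad\text{whenever }\|S^*+H\|_N\le\|S^*\|_N.\tag{3.1}$$

*Consequently, every solution $\hat S$ of (CVX) satisfies*

$$\|\hat S-S^*\|_N\le\frac{\sigma+\|w\|_F}{\kappa}.\tag{3.2}$$

**Corollary 1.** *If in addition $\sigma=0$, then $S^*$ is the only solution of (CVX).*

**Remark 1.** The first-order Taylor remainder of $\mathcal L(S)=\|\mathcal AS-b\|_F^2$ at increment $H$ is $\|\mathcal AH\|_F^2$. Squaring (3.1) therefore gives the restricted strong convexity bound $\gamma(\mathcal L)\ge\kappa^2$ of [1, Theorem 2]. Our proofs also apply unchanged with any $\mathcal V^{(j)}$ in place of $\mathcal V^{(3)}$.

The theorem rests on the following lemma, which transfers a bound on structured matrices to the unstructured remainder $QX$.

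**Lemma 1.** *Assume (1.b) and (1.c). Let $T$ be a linear map into a Euclidean space with $\|TU\|_F\le L\|U\|_F$ for all $U\in\mathcal V^{(3)}$. Then*

$$\|TQX\|_F\le\frac LC\,\|X\|_N\qquad\text{for all }X.$$

*Sketch of Proof of Lemma 1 and Theorem 1.*

1) In the auxiliary norm $\|X\|_N+C\|PX\|_F$, the remainder $QX$ has size at most $\|X\|_N$.

2) Take $Z$ at which $T$ attains its operator norm $M$ with respect to the auxiliary norm, and split it as $PZ+QZ$. The term $M\|Z\|_N$ appears on both sides of the resulting inequality. Cancelling it leaves $MC\le L$.

3) The error is the sum of a matrix covered by (2.1) and a remainder covered by the lemma.

The complete proofs are in Appendices A.1 and A.2. □

## 4. Error Constant for the Noisy Case.

The conclusion printed in [1, Theorem 1] is

$$\|\hat S-S^*\|_N\le\sigma/\kappa.\tag{4.1}$$

It is deduced there from (3.1) through the identity $\|\mathcal A\hat S-b\|_F=\|\mathcal A(\hat S-S^*)\|_F$, used just before equation (A.16) of that paper. The identity presumes $w=0$, in which case (3.2) and (4.1) coincide. For general $w$, no proof of (4.1) is possible.

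**Proposition 1.** *There is an instance with $\|w\|_F=\sigma$ that satisfies all hypotheses of [1, Theorem 1] and violates (4.1).*

The instance, given in Appendix A.4, has a large ratio $C/D$. In contrast, $C/D=\sqrt3$ for the sparse and column-sparse models of [1], and $C/D=\sqrt{3/2}$ for the low-rank model. The next result shows that (4.1) is true in this range. It is not needed for Theorem 1.

**Theorem 2.** *Suppose that Assumption 1 holds, $S^*\in\mathcal V$ and*

$$\kappa':=\frac{1-\delta}{2D}-\frac{\sqrt\delta}{C}>0 .$$

*Then (3.1) and (3.2) hold with $\kappa'$ in place of $\kappa$. Always $\kappa'\ge\kappa$, and $\kappa'\ge2\kappa$ if $C\le\sqrt3D$. In the latter case, the hypotheses of Theorem 1 imply (4.1) for every $w$ with $\|w\|_F\le\sigma$.*

**Remark 2.** The condition $\kappa'>0$ raises the threshold on $\delta$ from $2-\sqrt3\approx0.268$ to $1/3$ when $C/D=\sqrt3$. It raises it from about $0.101$ to about $0.225$ when $C/D=\sqrt{3/2}$.

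*Sketch of Proof of Theorem 2.* Test the measured error against one unit vector, chosen orthogonal to the measurements of the first block. Then apply Lemma 1 to a linear functional instead of $\mathcal A$. By Pythagoras' theorem, $L$ drops from $1+\delta$ to $2\sqrt\delta$. The complete proof is in Appendix A.3. □

## 5. Conclusion.

The additivity and decay assumptions combine into a single inequality for the norm $\|X\|_N+C\|PX\|_F$. Using that inequality at one extremal matrix does the work of the whole block decomposition. The recovery inequality of [1] follows with its original constant, and the same lemma yields the printed noise bound whenever $C\le\sqrt3D$.

## APPENDIX A: PROOFS

**A.1. Proof of Lemma 1.** The nearest point $PX$ is the longest of the orthogonal projections of $X$ onto the lines through the origin in $\mathcal V^{(3)}$. Hence $\|PX\|_F=\max\{\langle X,U\rangle:U\in\mathcal V^{(3)},\ \|U\|_F\le1\}$, and so

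$$\|X\|_\diamond:=\|X\|_N+C\|PX\|_F$$

is a norm. By (1.c) and (1.b),

$$\|QX\|_\diamond=\|QX\|_N+C\|PQX\|_F\le\|QX\|_N+\|PX\|_N=\|X\|_N .\tag{A.1}$$

Let $M$ be the maximum of $\|TX\|_F$ on the compact sphere $\|X\|_\diamond=1$, attained at $Z$. By (A.1), $\|TQX\|_F\le M\|X\|_N$ for all $X$. In particular,

$$M\|Z\|_N+MC\|PZ\|_F=\|TZ\|_F\le\|TQZ\|_F+\|TPZ\|_F\le M\|Z\|_N+L\|PZ\|_F .$$

Since $PZ\neq0$, we get $M\le L/C$. □

**A.2. Proof of Theorem 1.** Choose $(V_A,V_B)\in\mathcal{CV}$ with $S^*\in V_A$. Write $H=H_0+H_c$ with $H_0\in V_B^\perp$ and $H_c\in V_B$. By (1.b) and the hypothesis on $H$,

$$\|S^*\|_N+\|H_c\|_N=\|S^*+H-H_0\|_N\le\|S^*\|_N+\|H_0\|_N .$$

Together with (1.a), this gives

$$\|H_c\|_N\le\|H_0\|_N\le D\|H_0\|_F,\qquad\text{and hence}\qquad\|H\|_N\le2D\|H_0\|_F.\tag{A.2}$$

The matrix $H_0+PH_c$ lies in $\mathcal V^{(3)}\oplus\overline{\mathcal V}$, and its two terms are orthogonal by (1.d). Using (2.1), Lemma 1 with $T=\mathcal A$ and $L=1+\delta$, and then (A.2), we obtain

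$$\begin{aligned}\|\mathcal AH\|_F&\ge\|\mathcal A(H_0+PH_c)\|_F-\|\mathcal AQH_c\|_F\\&\ge(1-\delta)\|H_0\|_F-\frac{1+\delta}{C}\|H_c\|_N\ \ge\ 2D\kappa\|H_0\|_F\ \ge\ \kappa\|H\|_N .\end{aligned}$$

This is (3.1). Because $S^*$ is feasible, it applies to $H=\hat S-S^*$. For this $H$ we have $\mathcal AH=(\mathcal A\hat S-b)+w$, which gives (3.2). Corollary 1 is the case $\sigma=0$. □

**A.3. Proof of Theorem 2.** Keep the decomposition of A.2, and note that $\kappa'>0$ forces $\delta<1$. By (A.2), whose proof did not involve $\delta$, we may assume $H_0\neq0$.

Let $v=\mathcal A(H_0+tPH_c)$ be the component of $\mathcal AH_0$ orthogonal to $\mathcal APH_c$. Since $PH_c\perp H_0$, (2.1) gives $\|v\|_F\ge(1-\delta)\|H_0\|_F$. Put $Y=\mathcal A^*v/\|v\|_F$, where $\mathcal A^*$ is the adjoint. Then $\langle Y,X\rangle\le\|\mathcal AX\|_F$ for all $X$, while $\langle Y,H_0\rangle=\|v\|_F$ and $\langle Y,PH_c\rangle=0$. Therefore

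$$Y=a\,\frac{H_0}{\|H_0\|_F}+R,\qquad\text{with }a\ge1-\delta,\quad R\perp H_0,\quad R\perp PH_c .$$

For $U\in\mathcal V^{(3)}$, let $\Pi$ be the orthogonal projector onto $\operatorname{span}(H_0,U)$. This span lies in $\mathcal V^{(3)}\oplus\overline{\mathcal V}$, so $\|\Pi Y\|_F^2=\langle Y,\Pi Y\rangle\le(1+\delta)\|\Pi Y\|_F$. Hence

$$\|\Pi R\|_F^2=\|\Pi Y\|_F^2-a^2\le(1+\delta)^2-(1-\delta)^2=4\delta,$$

and thus $|\langle R,U\rangle|\le2\sqrt\delta\,\|U\|_F$. Lemma 1 with $T=\langle R,\cdot\rangle$, followed by (A.2), yields

$$\|\mathcal AH\|_F\ge\langle Y,H\rangle=a\|H_0\|_F+\langle R,QH_c\rangle\ge(1-\delta)\|H_0\|_F-\frac{2\sqrt\delta}{C}\|H_c\|_N\ge\kappa'\|H\|_N .$$

The error bound follows as in A.2.

Finally, $2C(\kappa'-\kappa)=(1-\sqrt\delta)^2\ge0$. If $C\le\sqrt3D$, then

$$2C(\kappa'-2\kappa)\ge2(1+\delta-\sqrt\delta)-\sqrt3(1-\delta)=(2+\sqrt3)\big(\sqrt\delta-2+\sqrt3\big)^2\ge0 .$$

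When also $\kappa>0$, the error is therefore at most $2\sigma/\kappa'\le\sigma/\kappa$. □

**A.4. Proof of Proposition 1.** In $\mathbb R^2$ take the $\ell_1$ norm, and let $\mathcal V$ be the union of the two axes. Let $\mathcal{CV}$ consist of the pairs $(E,E^\perp)$ with $E$ an axis or $\{0\}$. Then $\overline{\mathcal V}=\mathcal V$, $\mathcal V^{(3)}=\mathbb R^2$, $P$ is the identity and $Q=0$. Thus [1, Assumption 1] holds with $D=G=1$ and any $C>0$. We choose $C=90$ and

$$\mathcal A(s_1,s_2)=\tfrac15\,(s_1,\ s_2,\ 4s_1+7s_2).$$

The singular values of $\mathcal A$ are $1/5$ and $\sqrt{66}/5<9/5$. Hence $\delta=4/5<89/91$ and $\kappa=9/100$.

Set $S^*=(2,0)$, $w=\mathcal A(-1,\frac12)$ and $\sigma=\|w\|_F=\sqrt6/10$. Then $b=\mathcal A(1,\frac12)$ and $\mathcal A^*w=-\frac3{25}(1,1)$. By the Cauchy–Schwarz inequality, every feasible $S=(s_1,s_2)$ satisfies

$$\tfrac3{25}\left(\tfrac32-s_1-s_2\right)=\langle w,\mathcal AS-b\rangle\le\sigma^2=\tfrac3{50}.$$

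So $s_1+s_2\ge1$, with equality exactly when $\mathcal AS-b=w$, that is, when $S=(0,1)$. Since $\|S\|_1\ge s_1+s_2$, the unique solution of (CVX) is $\hat S=(0,1)$, and

$$\|\hat S-S^*\|_1=3>\frac{10\sqrt6}{9}=\frac\sigma\kappa .\qquad\square$$

## REFERENCES

[1] Y. Chen and S. Sanghavi, "A general framework for high-dimensional estimation in the presence of incoherence," manuscript submitted to the *Annals of Applied Statistics*.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, vol. 59, no. 8, pp. 1207–1223, 2006.

[3] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, no. 3, pp. 471–501, 2010.

[4] S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statistical Science*, vol. 27, no. 4, pp. 538–557, 2012.

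[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[6] Y. Traonmilin and R. Gribonval, "Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all," *Applied and Computational Harmonic Analysis*, vol. 45, no. 1, pp. 170–205, 2018.

[7] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[8] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, no. 3, pp. 253–263, 2008.

[9] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Annals of Statistics*, vol. 37, no. 4, pp. 1705–1732, 2009.

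[10] T. Zhang, "Some sharp performance bounds for least squares regression with $L_1$ regularization," *Annals of Statistics*, vol. 37, no. 5A, pp. 2109–2144, 2009.
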